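# When Over-Parametrization Improves the Exponent: A case of learning a single teacher neuron at the largest stable step size

Claude

*Autonomous unpublished manuscript*

## Abstract

Extra student neurons are known to shorten the initial plateau of gradient descent and to slow its final convergence. This paper shows that they can also improve the exponent of the final convergence. We study $K$ quadratic neurons that learn one unit-norm teacher neuron in $\mathbb R^d$ by population gradient descent. The largest stable step size is $1/3$ for every $K$. Let $r=\min(K,d)$. At this step size, from almost every initialization in an explicit neighborhood of the origin, the testing error has exact order $1/t$ for $r\le3$, order $1/(t\log t)$ for $r=4$, and order $t^{-2(r-1)/(r+2)}$ for $r\ge5$. The same exponents govern the worst case over all stable step sizes bounded away from zero. Slightly above $1/3$, the student keeps full rank, and width lowers its residual error by an explicit factor.

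## 1 Introduction

Theory gives two answers to the question of whether a wider network trains faster. Wang and Abernethy (2021) argue that a wider student leaves the initial plateau sooner. Other work shows that redundant neurons eventually turn exponential convergence into polynomial convergence (Xu and Du, 2023; Martin et al., 2024). Together these suggest that width can give a head start, but cannot improve the final rate.

One experiment of Wang and Abernethy points to a regime that neither answer covers. To check that width does not merely act as a larger step size, they increase the step size until training fails. All their networks fail at the same values, although the wider ones approach the teacher sooner. We ask the following question.

*If width does not change the largest usable step size, does it change how gradient descent converges at that step size?*

We work in their model. The teacher is a unit vector $w_*\in\mathbb R^d$, the student is $W\in\mathbb R^{d\times K}$, and the testing error is

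$$F(W)=\tfrac14\,\mathbb E_{g\sim N(0,I_d)}\big(\|W^\top g\|^2-(w_*^\top g)^2\big)^2=\tfrac12\|WW^\top-w_*w_*^\top\|_F^2+\tfrac14\big(\|W\|_F^2-1\big)^2 .$$

Gradient descent is $W_{t+1}=W_t-\eta\nabla F(W_t)$. The top Hessian eigenvalue at every global minimizer is $6$, so the stability threshold is $\eta=1/3$ for all $K$. Put

$$r=\min(K,d),\qquad \alpha=\frac{2(r-1)}{r+2}\in[0,2).$$

Our main result, Theorem 2, gives the following asymptotic equivalents at $\eta=1/3$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 10 | any $r\ge5$ |
|---|---|---|---|---|---|---|---|
| $F(W_t)$ | $\frac{3}{16t}$ | $\frac{27}{296t}$ | $\frac{27}{752t}$ | $\frac{27}{152\,t\log t}$ | $Ct^{-8/7}$ | $Ct^{-3/2}$ | $Ct^{-\alpha}$ |

The second and third neurons improve the constant, and the fourth gains a logarithm. Every further neuron, up to $d$, improves the exponent. The cause is the interaction between neurons, which Wang and Abernethy treat as negligible in the early stage. At the threshold, this interaction damps the oscillation that dominates the error.

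## 2 Related works

**Over-parametrization and convergence rates:** Chen et al. (2019) analyze randomly initialized gradient descent for $K=1$ with a small step size. For gradient flow on $F$, Sarao Mannelli et al. (2020) obtain the rate $t^{-2}$ when $K\ge d$, and Martin et al. (2024) give tight rates for general widths. Xu and Du (2023) and Xiong et al. (2024) prove slowdowns for ReLU neurons and matrix sensing. Davis et al. (2024) overcome such slowdowns with adaptive steps along a "ravine", which is the valley in Section 3. The order $t^{-2}$ in our Theorem 1 is therefore expected. We include that theorem as a baseline that holds up to the threshold.

**The critical step size:** The closest results are those of MacDonald et al. (2025) and MacDonald and Vidal (2026). They identify subcritical, critical and supercritical regimes near a flat minimum. In the critical regime they prove local convergence of the iterates at rate $\Theta(t^{-1/2})$, which corresponds to a loss of order $1/t$. Like Gan (2026), they assume that the Hessian is nondegenerate normal to the set of minimizers. This fails for $F$ when $r\ge2$. To our knowledge, a critical exponent that improves with width has not been found before. Our results also cover the whole trajectory from a small initialization.

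**Techniques:** The feedback between oscillation and sharpness, and its predator–prey interpretation, come from Damian et al. (2023). Chen and Bruna (2023) and Moon (2026) study period-two behavior in factorization problems, and Moon also reduces the global dynamics to a limit set. We further use the Lyapunov–Perron method, the null-set argument of Lee et al. (2016), and a variant of the lemma of Chung (1954).

## 3 Preliminaries

**Notations and assumptions:** Let $d\ge2$ and $w_*=e_1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and a subscript $+$ for the next iterate. Set

$$\gamma=2\eta,\qquad \nu=3\eta=1+\varepsilon,\qquad m=r-1,\qquad \kappa=\frac23+\frac2m=\frac4{3\alpha}.$$

When $r=1$ we set $\kappa=1$; its value then plays no role.

We call $W_0$ *admissible* if it has rank $r$, $W_0^\top w_*\ne0$, $\|W_0\|_F\le1$ and $\|W_0\|_2^2\le1/3$. A sufficiently small Gaussian initialization is admissible with high probability. "Almost every" refers to Lebesgue measure.

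**Coordinates:** Let $a^\top\neq0$ be the first row of $W$. Write the other rows as $za^\top+U$ with $Ua=0$, and put

$$s=|a|^2,\qquad Q=UU^\top,\qquad B=\operatorname{tr}Q,\qquad \sigma=s(1+|z|^2).$$

Thus $s$ is the signal, $z$ is the misalignment, and $B$ is the *spare mass*. We have

$$M:=WW^\top=\begin{pmatrix}s&sz^\top\\ sz&Q+szz^\top\end{pmatrix},\qquad \operatorname{tr}M=\sigma+B,\qquad \operatorname{rank}Q=\operatorname{rank}W-1 .$$

**Gradient descent dynamics:** Define

$$c=1+\eta(1-\sigma-B),\quad p=1+\eta(3-3\sigma-B),\quad H=cI-\gamma Q,\quad \omega=\gamma^2s\,z^\top Qz .$$

The update is $W_+=(cI+\gamma e_1e_1^\top-\gamma M)W$. For $p\ne0$ it reads

$$s_+=s(p^2+\omega),\qquad z_+=z-\frac{\gamma\,[\,p(I+Q)+HQ\,]z}{p^2+\omega},\qquad Q_+=TQ'T^\top,\tag{1}$$

where

$$T=H-\frac{\gamma^2s}{p}(I+Q)zz^\top,\qquad Q'=Q-\frac{\gamma^2s\,Qzz^\top Q}{p^2+\omega}.$$

To check (1), note that $a_+=pa-\gamma sU^\top z$. The other rows of $W_+$ are $za_+^\top+Z$, with $Z=HU-\gamma(I+Q)za^\top$. Hence $z_+=z+Za_+/s_+$. Finally, $Z+\frac\gamma p(I+Q)za_+^\top=TU$, so $U_+=TU(I-a_+a_+^\top/s_+)$.

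**More observations:** Put

$$u=1-s-\tfrac B3,\qquad h(Q)=\tfrac23(\operatorname{tr}Q)^2+2\operatorname{tr}Q^2 .$$

When $z=0$, expanding the loss gives

$$F=\tfrac34u^2+\tfrac14h(Q).\tag{2}$$

So the landscape is a valley with floor $u=0$.

The following heuristic, which the proofs do not use, explains $\alpha$. On the floor, the top Hessian eigenvalue is $6-\frac43B+O(B^2)$. At $\eta=1/3$, each step therefore multiplies a small displacement across the valley by about $-(1-\frac49B)$. Spare mass decays more slowly when it is spread over more directions, with $B_t\approx 9\alpha/(8t)$. The squared displacement then decays like $t^{-\alpha}$. This beats the single-neuron rate exactly when $\alpha>1$.

## 4 Analysis

We first reduce the dynamics to two scalar recursions. We then solve them below, at, and above the threshold. The lemmas are proved in Sections 6–9.

### 4.1 Where do the iterates go when the step size is large?

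The loss need not decrease at these step sizes. However, the misalignment decreases and the spare eigenvalues approach one another.

**Lemma 1** (alignment and equalization). *Let $0<\eta\le0.35$ and let $W_0$ be admissible. Every iterate satisfies*

$$s>0,\qquad 3\sigma+B\le4,\qquad B\le1,\qquad \|Q+szz^\top\|_2\le\tfrac13 .\tag{3}$$

*Moreover:*

*(a) $|z_{t+1}|\le\rho|z_t|$ with $\rho=\max(1-0.9\eta,\,0.93)$, and $\liminf s_t\ge1/15$.*

*(b) $Q_t$ has exactly $m$ positive eigenvalues. They can be labeled so that $\lambda_{i,t+1}=\lambda_{i,t}(c_t-\gamma\lambda_{i,t})^2e^{O(|z_t|^2)}$.*

*(c) Each $\log(\lambda_{i,t}/\lambda_{j,t})$ converges, and $\sum_t|\lambda_{i,t}-\lambda_{j,t}|<\infty$. For fixed $W_0$ and $\eta_0>0$, this sum is bounded uniformly over $\eta\in[\eta_0,0.35]$.*

**Lemma 2** (global attraction). *Let $W_0$ be admissible. If $\eta\le1/3$, then $(s_t,B_t)\to(1,0)$. For every $\delta>0$ there is $\varepsilon_1>0$, depending only on $\delta$, such that $\limsup(|s_t-1|+B_t)\le\delta$ whenever $0<\varepsilon\le\varepsilon_1$.*

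Near $(s,Q)=(1,0)$ we use the analytic coordinates

$$x=\sqrt s\,u-\tfrac19h(Q),\qquad \Lambda=s^{-1/3}Q .$$

They form a chart because $\partial x/\partial s=-1$ at $(1,0)$. Write

$$\beta=\operatorname{tr}\Lambda,\qquad n=|x|+\beta,\qquad V=x^2+\beta .$$

**Lemma 3** (normal form). *Let $\eta\le0.35$, let $Q\succeq0$ have any rank, and let $n+|z|$ be small. With absolute constants, and with matrix errors measured in nuclear norm,*

$$x_+=-x\big[1+2\varepsilon-2x^2-\tfrac49\beta+O(n|\varepsilon|+nV)\big]+O(\beta^3+|z|^2),\tag{4}$$

$$\Lambda_+=\Lambda+2\eta^2x^2\Lambda-2\eta\Lambda\big(\tfrac23\beta I+2\Lambda\big)+O\big(\beta(nV+|z|^2)\big),\tag{5}$$

$$F=\big(\tfrac34x^2+\tfrac14h(\Lambda)\big)(1+O(n))+O(|z|^2).\tag{6}$$

For $r\ge2$, the difference $\operatorname{tr}\Lambda^2/\beta-\beta/m$ is nonnegative and at most the spread of the positive eigenvalues of $\Lambda$. Taking the trace of (5) and using Lemma 1 gives

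$$\beta_{t+1}=\beta_t\exp\big(2\eta^2x_t^2-2\eta\kappa\beta_t+O(n_tV_t)+\xi_t\big).\tag{7}$$

Here and below, $\xi_t$ is an absolutely summable sequence that may change from one formula to the next.

**Lemma 4** (a uniform bound). *Fix an admissible $W_0$ and $\eta_0\in(0,1/3]$. There are $t_0$ and $C$ such that, for all $\eta\in[\eta_0,1/3]$ and $t\ge t_0$, the iterate lies in the chart, $V_t\le C/t$, and*

$$|x_{t+1}|\le|x_t|\exp\big(-\tfrac49\beta_t+Ct^{-3/2}\big)+C(\beta_t^3+|z_t|^2).\tag{8}$$

We will use the following elementary comparison repeatedly.

**Lemma 5.** *Let $0\le v_t\to0$, $A>0$, $\theta\in\mathbb R$ and $\sum t|\phi_t|<\infty$.*

*(i) If $v_{t+1}\le v_t\exp\big(\frac{\theta+o(1)}t-Av_t+\xi_t\big)+\phi_t$, then $\limsup tv_t\le\max(1+\theta,0)/A$.*

*(ii) If $v_t>0$ and $v_{t+1}\ge v_t\exp(-Av_t+\xi_t)$, then $\liminf tv_t\ge1/A$.*

### 4.2 What does width do below the threshold?

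**Theorem 1.** *Let $0<\eta<1/3$ and let $W_0$ be admissible. If $r=1$, then $F(W_t)$ decays exponentially. If $r\ge2$, then*

$$F(W_t)\sim\frac{3\alpha}{64\,\eta^2t^2}.$$

*Proof.* The bracket in (4) tends to $6\eta-1\in(-1,1)$. If $r=1$, then $\beta=0$, and the claim follows from Lemma 1(a) and (6).

If $r\ge2$, Lemma 4 and (4) give $x_t=O(t^{-3})$. Then (7) and Lemma 5 give $t\beta_t\to1/(2\eta\kappa)$. In particular $\sum B_t=\infty$, so Lemma 1(c) forces every ratio $\lambda_{i,t}/\lambda_{j,t}$ to tend to $1$. Hence $F\sim\kappa\beta_t^2/4$, which is the stated rate. ∎

Below the threshold, then, each additional neuron up to $d$ makes the final error larger.

The distance to the minimizers used by Wang and Abernethy satisfies $\operatorname{dist}^2(W,w_*)=(\sqrt s-1)^2+B+s|z|^2$. By (7) and Lemma 5(ii), it is $\Omega(1/t)$ whenever $r\ge2$ and $\eta\le1/3$. Thus their local linear convergence lemma requires $r=1$. The acceleration proved next concerns the testing error, and this distance does not detect it.

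### 4.3 How does width accelerate gradient descent at the threshold?

A trajectory may approach the teacher along the valley floor without oscillating. To obtain exact rates, we need to know that this is atypical. Call an admissible $W_0$ *exceptional* if

$$s_t\to1,\qquad x_t=O(t^{-2}),\qquad \limsup\tfrac49\,t\beta_t<1 .$$

**Lemma 6.** *For each $\eta\in[1/3,0.35]$, the exceptional initializations form a null set.*

**Theorem 2.** *Let $\eta=1/3$. For almost every admissible $W_0$,*

$$F(W_t)\sim\begin{cases}\dfrac{27(4-r)}{16(10r+17)}\cdot\dfrac1t,& r\le3,\\[3mm] \dfrac{27}{152}\cdot\dfrac1{t\log t},& r=4,\\[3mm] C(W_0)\,t^{-2(r-1)/(r+2)},& r\ge5,\end{cases}$$

*where $0<C(W_0)<\infty$. For all remaining admissible $W_0$, we have $F(W_t)=O(t^{-2})$.*

*Proof.* Lemma 4 gives $n_tV_t=O(t^{-3/2})$, which is summable. Put $\kappa'=2\kappa/3$, so that $\kappa'\alpha=8/9$ when $r\ge2$. For large $t$, (4) and (7) become

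$$x_{t+1}=-\mu_tx_t+\phi_t,\qquad \mu_t=\exp\big(-2x_t^2-\tfrac49\beta_t+\xi_t\big),\qquad\phi_t=O(t^{-3}),\tag{9}$$

$$\beta_{t+1}=\beta_t\exp\big(\tfrac29x_t^2-\kappa'\beta_t+\xi_t\big).\tag{10}$$

All sums and products below start at a fixed large time.

*Step 1: bounding the damping.* Let $\zeta=\max(1-\alpha,0)$. We apply Lemma 5 three times; the statements about $\beta$ are trivial when $r=1$.

- Equation (10) gives $\liminf\frac89t\beta_t\ge\alpha$.
- The square of (9) then gives $\limsup tx_t^2\le\zeta/4$.
- Equation (10) then gives $\limsup\frac89t\beta_t\le\alpha(1+\zeta/18)$.

Consequently,

$$\limsup t\big(2x_t^2+\tfrac49\beta_t\big)\le\tfrac\zeta2+\tfrac\alpha2\big(1+\tfrac\zeta{18}\big)<1 .$$

So there is $\theta<1$ such that $\Pi_t=\prod_{j<t}\mu_j$ satisfies $\Pi_t/\Pi_l=O((l/t)^\theta)$ for $l\ge t$.

*Step 2: the amplitude of the oscillation.* By (9), the increments of $(-1)^tx_t/\Pi_t$ are $O(t^{\theta-3})$. This sequence therefore has a finite limit $L$. If $L=0$, then

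$$|x_t|\le\sum_{l\ge t}|\phi_l|\,\Pi_t/\Pi_{l+1}=O(t^{-2}).$$

In that case $W_0$ is exceptional and $F=O(t^{-2})$. By Lemma 6, it remains to treat $L\ne0$.

*Step 3: solving the recursions.* Define

$$J_t=\exp\Big(4\sum_{j<t}x_j^2\Big),\qquad I_t=\sum_{j<t}J_j^{1/18}.$$

Write $\Delta$ for the forward difference, and $C$ for positive constants that may vary. Consecutive ratios of both sequences tend to $1$, and $I_t=\Omega(t)$.

For $r\ge2$, let $P_t=\exp(\kappa'\sum_{j<t}\beta_j)$. By (10), $\beta_tP_t\sim CJ_t^{1/18}$. Since $\Delta P_t\sim\kappa'\beta_tP_t$, summation gives $P_t\sim CI_t$. As $x_t^2\sim L^2\Pi_t^2$, we obtain for every $r\ge1$

$$\Delta J_t\sim4x_t^2J_t\sim CI_t^{-\alpha}.\tag{11}$$

If $\alpha>1$, the right side is summable. Then $J_t$ converges, $I_t\sim Ct$, and $x_t^2\sim Ct^{-\alpha}$.

If $\alpha\le1$, multiply (11) by $J^{1/18}=\Delta I$ to get $J^{1/18}\Delta J\sim CI^{-\alpha}\Delta I$. Summation gives $\frac{18}{19}J^{19/18}\sim C\,\Phi(I)$ with the same $C$, where

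$$\Phi(I)=\frac{I^{1-\alpha}}{1-\alpha}\quad(\alpha<1),\qquad \Phi(I)=\log I\quad(\alpha=1).$$

It follows that

$$4x_t^2\sim\frac{\Delta J}{J}\sim\frac{18}{19}\,\frac{I^{-\alpha}\Delta I}{\Phi(I)},\qquad \Delta I\sim C\,\Phi(I)^{1/19}.$$

For $\alpha<1$, the second relation gives $I^{(18+\alpha)/19}\sim Ct$, and so $\Delta I/I\sim19/((18+\alpha)t)$. For $\alpha=1$, it gives $I/(\log I)^{1/19}\sim Ct$, and so $\Delta I/I\sim1/t$ and $\log I\sim\log t$. Hence

$$x_t^2\sim\frac{9(1-\alpha)}{2(18+\alpha)\,t}\quad(\alpha<1),\qquad x_t^2\sim\frac9{38\,t\log t}\quad(\alpha=1).$$

In all cases $h(\Lambda_t)=O(t^{-2})=o(x_t^2)$, so (6) gives $F\sim\frac34x_t^2$. Substituting the value of $\alpha$ finishes the proof. ∎

### 4.4 Does the advantage require an exactly tuned step size?

By Theorem 1, a single neuron with a fixed smaller step size is eventually faster than any wide student. What width improves is the rate that can be guaranteed when the step size is only known to be stable.

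**Theorem 3.** *For every admissible $W_0$ and every $\eta_0\in(0,1/3]$,*

$$\sup_{\eta_0\le\eta\le1/3}F(W_t)=O\big(t^{-\max(1,\alpha)}\big).$$

*For almost every admissible $W_0$, the exponent cannot be improved.*

*Proof.* Sharpness follows from Theorem 2. For $\alpha\le1$, the upper bound follows from Lemma 4 and (6).

Let $\alpha>1$. All estimates below are uniform in $\eta$, by Lemmas 1 and 4. Since $2\eta\kappa\le\kappa'$, (7) gives $\beta_{t+1}\ge\beta_t\exp(-\kappa'\beta_t+\xi_t)$. Hence $1/\beta_{t+1}\le(1/\beta_t+C)e^{|\xi_t|}$. Also, $\beta_{t_0}$ is positive and continuous in $\eta$. Therefore $1/\beta_t=O(t)$.

Put $v_t=|x_t|\beta_t^{-\alpha/2}$. Because $\kappa'\alpha/2=4/9$, (8) yields

$$v_{t+1}\le v_te^{\xi_t}+O(t^{-2}+t|z_t|^2).$$

Thus $v_t$ is bounded and $x_t^2=O(\beta_t^\alpha)=O(t^{-\alpha})$. Now use (6). ∎

An advantage remains when the step size is slightly too large. The oscillation then feeds the spare directions, which in turn damp it.

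**Theorem 4.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $\eta=(1+\varepsilon)/3$ with $0<\varepsilon\le\varepsilon_0$. For almost every admissible $W_0$ and all sufficiently large $t$,*

$$F(W_t)=\frac{27(r+2)}{4(10r+17)}\,\varepsilon\,\big(1+O(\sqrt\varepsilon)\big),$$

*and the second through $r$-th squared singular values of $W_t$ are all*

$$\frac{9\varepsilon}{2(10r+17)}\big(1+O(\sqrt\varepsilon)\big).$$

The coefficient of $\varepsilon$ in $F$ decreases strictly with $r$, from $3/4$ toward $27/40$. Every limit point has rank $r$, although the teacher has rank one.

*Proof.* By Lemma 2, late iterates lie in a small fixed neighborhood. Adding the square of (4) to the trace of (5) gives $V_+\le(1+C\varepsilon)V-c_0V^2+O(|z|^2)$ there, with $c_0>0$ absolute. Hence $\limsup V_t=O(\varepsilon)$. For large $t$,

$$\begin{aligned}x_+&=-x\big[1+2\varepsilon-2x^2-\tfrac49\beta+O(\varepsilon^{3/2})\big]+O(\beta^3+|z|^2),\\ \beta_+&=\beta\big[1+\tfrac29x^2-\kappa'\beta+O(\varepsilon^{3/2})\big].\end{aligned}\tag{12}$$

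One step changes $x^2$ and $\beta$ by $O(\varepsilon^2)$. The signs of the drifts thus give $\limsup x_t^2\le\varepsilon+O(\varepsilon^{3/2})$, and then $\limsup\beta_t\le\varepsilon/2+O(\varepsilon^{3/2})$. We distinguish two cases.

*Case 1: $|x_t|\le\beta_t+|z_t|$ for all large $t$.* Then (7) gives $\beta_+\le\beta\exp(-\eta\kappa\beta+\xi_t)$, so $n_t\to0$. Applying (7) again with Lemma 5 gives $\limsup t\beta_t\le1/(2\eta\kappa)<9/4$. Also $(1+\varepsilon)|x_t|\le|x_{t+1}|+O(t^{-3})$, which iterates to $x_t=O(t^{-3})$. So $W_0$ is exceptional, and Lemma 6 lets us discard this case.

*Case 2: $|x|>\beta+|z|$ at arbitrarily late times.* While this inequality holds and $x^2\le\varepsilon/2$, (12) gives

$$|x_+|\ge(1+\varepsilon/2)|x|,\qquad \beta_+\le(1+\varepsilon/2)\beta .$$

The inequality therefore persists until $x^2>\varepsilon/2$. After that, $x^2$ stays above $\varepsilon/3$, because it increases whenever it lies in $[\varepsilon/3,\varepsilon/2]$.

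Let $\overline E,\underline E$ be the upper and lower limits of $x_t^2$, and let $\overline\beta,\underline\beta$ be those of $\beta_t$. Recall that $\beta_t>0$ when $r\ge2$. Up to errors $O(\varepsilon^{3/2})$, the drifts in (12) give

$$\overline E\le\varepsilon-\tfrac29\underline\beta,\qquad \underline E\ge\varepsilon-\tfrac29\overline\beta,\qquad \overline\beta\le\tfrac\alpha4\overline E,\qquad \underline\beta\ge\tfrac\alpha4\underline E .$$

Hence $(1-\frac\alpha{18})(\overline E-\underline E)=O(\varepsilon^{3/2})$. Eventually, then, $x_t^2=\frac{18\varepsilon}{18+\alpha}+O(\varepsilon^{3/2})$ and $\beta_t=\frac\alpha4x_t^2+O(\varepsilon^{3/2})$. Equation (6) gives the loss. By Lemma 1, each spare squared singular value is $B_t/m+o(1)$, which gives the second claim. ∎

## 5 Conclusion

Width does not change the stability threshold of this problem, but it determines the convergence exponent at that threshold. The number $\alpha$ multiplies the error below the threshold and becomes its decay exponent at the threshold when $r\ge5$.

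These results are asymptotic in time and concern the population loss. We have not determined the critical exponent for a finite sample or for a teacher with several neurons.

## 6 Proof of Lemma 1

We use the inequality

$$v\,(1+\eta(w-v))^2\le w\qquad(0\le v\le w\le1).\tag{13}$$

It holds because the left side increases in $v$ on $[0,w]$.

An admissible $W_0$ satisfies (3). Assume (3) at one step, and put $X=3\sigma+B$ and $\tau=\operatorname{tr}M=(X+2B)/3\le2$. Then

$$1-\eta\le p\le2.05,\qquad 1-\eta\le c\le\tfrac{2+p}3,\qquad \tfrac5{12}I\preceq H\preceq cI .$$

For $z\neq0$ we have $s|z|^2+z^\top Qz/|z|^2\le1/3$. The product of these two terms is at most $1/36$, so $\omega\le\eta^2/9$.

**Misalignment.** The symmetric matrix $\gamma[p(I+Q)+HQ]/(p^2+\omega)$ has eigenvalues at least $\gamma p/(p^2+\omega)\ge0.9\eta$. They are at most

$$\frac{\gamma(4p+c)}{3p^2}\le\frac{0.7(13p+2)}{9p^2}\le1.93 .$$

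Hence $|z_+|\le\rho|z|$.

**Spare eigenvalues.** Cauchy–Schwarz gives $\frac{p^2}{p^2+\omega}Q\preceq Q'\preceq Q$. Write $T=(I-\Gamma)H$. Then

$$\|\Gamma\|_2\le\frac{\gamma^2}p\cdot\frac43\cdot\frac{12}5\,s|z|^2\le2.42\,s|z|^2<0.81 .$$

By the min–max principle, the eigenvalues of $Q_+$ agree with those of $QH^2$ up to factors $e^{O(|z|^2)}$. This gives (b).

**Spare mass.** Expanding $T$ gives

$$B_+\le\operatorname{tr}(TQT^\top)\le\operatorname{tr}(QH^2)-\frac\omega p\Big(\frac56-\frac{16\gamma^2}{27p}\Big)\le c^2B .$$

Since $c\le1+\eta(1-B)$, (13) gives $B_+\le1$.

**The bound on $X$.** As $|z_+|\le|z|$, we have $\sigma_+\le\sigma(p^2+\omega)$. Thus $X_+\le X(\max(p,c)^2+\eta^2/9)$. There are three cases.

- If $X\le3$, then $c\le p$ and $Xp^2\le X(2.05-0.35X)^2<3.65$. Hence $X_+<4$.
- If $3\le X\le3.5$, then $p,c\le1$. Hence $X_+<4$.
- If $X\ge3.5$, then $p,c\le1-\eta/6$. Hence $X_+\le X$.

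**The last bound in (3).** Let $e\perp e_1$ be a unit vector, and put $v=e^\top Me\le\min(1/3,\tau)$. We have $\|M\|_2\le\sigma+\|Q\|_2\le5/3$, so $2c\ge\gamma\|M\|_2$. Using $M^3\preceq\|M\|_2M^2$, then $e^\top M^2e\ge v^2$, and then $\|M\|_2\le\tau$, we get

$$e^\top M_+e=e^\top M(cI-\gamma M)^2e\le v\,(c^2-2c\gamma v+\gamma^2\tau v).$$

Put $f=1+\eta(1-3v)\ge1$ and $\delta=\tau-v\in[0,2]$. The last bracket equals $(f-\eta\delta)^2+4\eta^2v\delta$, which is at most $f^2$. By (13), $3vf^2\le1$. Since also $s_+>0$, (3) is invariant.

**The signal.** For large $t$ we have $\sigma\le2s$. If $s\le1/6$, then $p\ge1+\eta$. If $s>1/6$, then $s_+\ge0.65^2/6>1/15$. This completes (a).

**Equalization.** Suppose $\ell=\log(\lambda_i/\lambda_j)\ge0$. By (b), $\ell_+=\ell-D+O(|z|^2)$, where

$$D=2\log\frac{c-\gamma\lambda_j}{c-\gamma\lambda_i}.$$

Since $c\le2$, we have $D\ge2\eta(\lambda_i-\lambda_j)$. Since $2\gamma\lambda/(c-\gamma\lambda)\le4/3$ on $[0,1/3]$, we have $D\le\frac43\ell$, and so $|\ell-D|\le\ell-D/2$. By symmetry, for either sign of $\ell$,

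$$|\ell_+|\le|\ell|-\eta|\lambda_i-\lambda_j|+O(|z|^2).$$

Summation gives the uniform bound in (c). Finally, $D=O(|\lambda_i-\lambda_j|)$, so the increments of $\ell$ are summable. ∎

## 7 Proof of Lemma 2

Let $\Omega$ be the set of limit points of $(s_t,B_t)$. Define

$$\Psi(s,B)=(sp^2,Bq^2),\qquad p=1+\nu u,\quad q=1+\eta(u-k),\quad k=\kappa B .$$

By Lemma 1, $(s_{t+1},B_{t+1})-\Psi(s_t,B_t)\to0$. Hence $\Omega$ is nonempty and compact, and $\Psi(\Omega)=\Omega$. It lies in the set

$$s\ge\tfrac1{15},\qquad 0\le B\le1,\qquad 3s+B\le4,\qquad k\le\tfrac43,\tag{14}$$

on which $p,q>0$.

We show that for $\nu\le1$ and $\kappa\in[2/3,8/3]$, any set with these properties is $\{(1,0)\}$. Each step examines a preimage in $\Omega$ of a point where some quantity is extremal on $\Omega$.

**Step 1: a lower bound on $u$.** We have $1-u_+\le(1-u)\max(p,q)^2$. If $u<0$, this is less than $1-u$. So a preimage of a maximizer of $1-u$ has $u\ge0$. There, $1-u_+\le(1-u)(1+u)^2\le32/27$. Thus $u>-1/5$ on $\Omega$.

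**Step 2: a box.** Let $\delta=\max(0,1-\min_\Omega s)$ and $b=(\kappa+\frac13)B$. Then $b\ge\max(B,k)$ and $q=1+\eta(1-s-b)$.

If $\max_\Omega b>0$, a preimage of a maximizer has $q\ge1$, and hence $b\le1-s\le\delta$. By (13), $b\le\delta$ throughout $\Omega$.

If $\delta>0$, a preimage of a minimizer of $s$ has $u\in[-1/5,0]$. There,

$$1-\delta=sp^2\ge(1-u-\tfrac\delta3)(1+u)^2\ge\tfrac{16}{25}\big(\tfrac65-\tfrac\delta3\big),$$

because the middle expression increases in $u$. Hence $\delta<0.3$. On $\Omega$ we now have

$$0.7\le s\le1.2,\qquad -0.2\le u\le0.3,\qquad B\le0.3,\qquad k\le0.3,\qquad q\le1.1 .$$

**Step 3: contraction.** Let $y=\sqrt s\,u$ and $Y=\max_\Omega|y|$. If $\max_\Omega k>0$, a preimage of a maximizer has $k\le u$, and (13) gives $k_+\le u$. So $k\le1.2Y$ on $\Omega$.

Put $G=s(1+p)+B(1+q)/9$. Direct substitution gives

$$u_+=(1-\nu G)u+\nu Bk(1+q)/9 .$$

Since $\sqrt s\,k(1+q)\le3Y$, we get

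$$|y_+|\le\Theta Y,\qquad \Theta=p\big(|1-\nu G|+\nu B/3\big).$$

If $\nu G\le1$, then $G\ge1.26$ gives $\Theta\le(1+0.3\nu)(1-\nu)<1$.

If $\nu G>1$, fix $(s,B)$ and regard $f(\nu)=\nu G-1+\nu B/3$ as a function of $\nu$. On $[\nu,1]$ we have $f'\ge1.12$ and $f>0$. Also,

$$f(1)=1-u-u^2-\tfrac B9\big(1+\tfrac83u+\tfrac k3\big)\le1-u-u^2-\tfrac B{20}\le1.25 .$$

The derivative of $(1+\nu u)f(\nu)$ on this interval is therefore at least $-0.25+0.8\cdot1.12>0$. Consequently,

$$\Theta\le(1+u)f(1)\le1-u^2(2+u)-B/25 .$$

So $\Theta<1$ unless $u=B=0$, in which case $y_+=0$. Applying this at a preimage of a maximizer of $|y|$ gives $Y=0$. Hence $\Omega=\{(1,0)\}$.

**Step sizes above $1/3$.** Suppose the second claim fails. Then there are $\nu_j\to1$, $\kappa_j\in[2/3,8/3]$, and invariant compact sets $\Omega_j$ satisfying (14), each containing a point with $|s-1|+B\ge\delta$. Along a subsequence, $\kappa_j$ converges and $\Omega_j$ converges in the Hausdorff metric. The limit satisfies (14), is invariant for $\nu=1$, and differs from $\{(1,0)\}$. This contradicts Step 3. ∎

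## 8 Proof of Lemma 3, Lemma 4 and Lemma 5

**Proof of Lemma 3.** By (1), setting $z=0$ changes $s_+$ by $O(|z|^2)$ and $Q_+$ by $O(B|z|^2)$. It changes $F$ by $O(|z|^2)$. So assume $z=0$.

Let $R=\frac23BI+2Q$ and $h=h(Q)=\operatorname{tr}(QR)$. Then

$$s_+=sp^2,\qquad p=1+\nu u,\qquad Q_+=Q\big(I+\eta(uI-R)\big)^2 .$$

In particular, $B_+=B+2\eta(uB-h)+O(B(|u|+B)^2)$. Substituting this and $s=1-u-B/3$ into $u_+=u-s(p^2-1)-(B_+-B)/3$ gives

$$u_+=(1-2\nu)u+\nu(2-\nu)u^2+\nu^2u^3+\tfrac{4\nu}9uB+\tfrac{2\nu}9h+O\big(B(|u|+B)^2\big).$$

Multiply by $p\sqrt s$. For $y=\sqrt s\,u$ we obtain

$$y_+=-y\Big[1+2\varepsilon+3\nu\varepsilon u-\nu^2(3-\nu)u^2-\tfrac{4\nu}9B+O(|u|^3+|u|B+B^2)\Big]+\tfrac{2\nu}9h+O(B^3).$$

Now substitute $y=x+h/9$, and use

$$h_+=h+O(n\beta^2),\qquad u=x(1+O(n))+O(\beta^2),\qquad B=\beta(1+O(n)).$$

The leading multiples of $h$ in $x_+$ cancel, since $-(1+2\varepsilon)+2\nu-1=0$. What remains is (4).

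Next, $\Lambda_+=\Lambda(I+\eta(uI-R))^2(1+3\eta u)^{-2/3}$. The terms linear in $u$ cancel, leaving

$$\Lambda_+=\Lambda\big[I+2\eta^2u^2I-2\eta R+O(|u|^3+|u|B+B^2)\big],$$

where the inner error is in operator norm. This gives (5). Equation (6) follows from (2) and $h\ge\frac23B^2$. ∎

**Proof of Lemma 4.** Work in a small neighborhood that depends on $\eta_0$. There, the bracket in (4) has absolute value at most $1-2x^2-\frac49\beta+O(nV)$. For $-1/4\le\varepsilon\le0$, this holds because the bracket is positive and $2\varepsilon+O(n|\varepsilon|)\le0$. For $\varepsilon<-1/4$, it holds because $|1+2\varepsilon|\le\max(\frac12,1-6\eta_0)$.

Combining this with the trace of (5) gives

$$V_+\le V-4x^4-\tfrac{4\eta}3\beta^2+O(nV^2+|z|^2)\le V-c_0V^2+O(|z|^2).$$

Let $\rho_0$ be the value of $\rho$ at $\eta_0$, and put $\widetilde V_t=V_t+C'\rho_0^{2t}$ with $C'$ large. Once the iterate is in the chart and $\widetilde V_t$ is below a fixed threshold,

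$$\widetilde V_{t+1}\le\widetilde V_t-c_1\widetilde V_t^2$$

for a constant $c_1>0$. From then on, the iterate stays in the chart, and $1/\widetilde V_t$ grows by at least $c_1$ per step.

By Lemma 2, the threshold is crossed for each $\eta$. Continuity in $\eta$ and compactness give a common time by which this has happened. Hence $V_t\le C/t$ uniformly. The bound on the bracket then gives (8). ∎

**Proof of Lemma 5.** Put $w_t=tv_t$. For (i), fix $\ell>\max(1+\theta,0)/A$. At late times with $w_t\ge\ell$, the quantity $\log w_t$ decreases by at least $c_0/t$, up to summable errors. So $w_t$ falls below $\ell$ infinitely often. A step from below $\ell$ lands below $\ell+o(1)$, and the ensuing excursion gains at most a tail of the summable errors. Thus $\limsup w_t\le\ell$.

For (ii), fix $0<\ell<1/A$. At late times with $w_t\le\ell$, the quantity $\log w_t$ increases by at least $c_0/t$, up to summable errors. Since $v_t\to0$, a step from above $\ell$ lands above $\ell-o(1)$. Thus $\liminf w_t\ge\ell$. ∎

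## 9 Proof of Lemma 6

Fix an integer $j\ge2$ and put $\theta=1-1/j$. Let $t_j\ge j$ be a large time, chosen below. Let $\mathcal Z_j$ be the Borel set of matrices $W$ whose trajectory, started with $W_{t_j}=W$, stays in the chart and satisfies

$$|x_t|+|z_t|\le jt^{-2},\qquad \tfrac49\beta_t\le\theta/t\qquad(t\ge t_j).\tag{15}$$

We claim that two points of $\mathcal Z_j$ with the same $(\Lambda,z)$ have the same $x$.

**Difference estimates.** The map $(x,\Lambda,z)\mapsto(x_+,\Lambda_+,z_+)$ is analytic near the origin, with $\Lambda$ ranging over all symmetric matrices. Its first two components are even in $z$. The positive semidefinite cone has nonempty interior, so Lemma 3 identifies the form of their Taylor polynomials of degree two:

$$-(1+2\varepsilon)x+x\,\ell(x,\Lambda)+(\text{a quadratic form in }z),\qquad \Lambda-\tfrac{4\eta}3\beta\Lambda-4\eta\Lambda^2 .$$

Here $\ell$ is linear, and $\ell=\frac49\beta$ when $\varepsilon=0$. The remainders have derivatives $O(t^{-2})$ on the convex region given by (15) and $\Lambda\succeq0$. By (1), $z_+$ is $z$ multiplied by an analytic matrix that equals $(1-2\eta)I$ at the origin.

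Write $\delta x_t,\delta\Lambda_t,\delta z_t$ for the differences between the two trajectories, and put $e_t=\|\delta\Lambda_t\|_*+|\delta z_t|$. For $t_j$ large,

$$\delta x_{t+1}=-\mu_t\,\delta x_t+O(t^{-2})(|\delta x_t|+e_t),\qquad \mu_t\ge1-\theta/t .\tag{16}$$

When $\varepsilon=0$, the bound on $\mu_t$ comes from (15). When $\varepsilon>0$, we have $\mu_t=1+2\varepsilon+O(1/t)$.

Let $\bar\Lambda$ be the midpoint of the two matrices, and let $\bar\beta$ be its trace. Up to $O(t^{-2})(|\delta x_t|+e_t)$,

$$\delta\Lambda_{t+1}=\big(1-\tfrac{4\eta}3\bar\beta\big)(I-4\eta\bar\Lambda)\,\delta\Lambda_t\,(I-4\eta\bar\Lambda)-\tfrac{4\eta}3\bar\Lambda\operatorname{tr}\delta\Lambda_t .$$

The right side has nuclear norm at most $\|\delta\Lambda_t\|_*$. Hence

$$e_{t+1}\le(1+Ct^{-2})e_t+Ct^{-2}|\delta x_t| .\tag{17}$$

The constants may depend on $j$, but not on $t_j$.

**Uniqueness of $x$.** Let $D=\sup_{t\ge t_j}|\delta x_t|<\infty$. Since $e_{t_j}=0$, (17) gives $e_t\le CD$. Now solve (16) backward from infinity. The boundary term vanishes because $\delta x_l=O(l^{-2})$ and $\theta<1$. We obtain

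$$|\delta x_t|\le CD\sum_{l\ge t}(l/t)^\theta l^{-2}\le C'D/t_j .$$

Choosing $t_j>C'$ forces $D=0$, which proves the claim.

**Measure.** Consider the smooth flow $(a,z,U)\mapsto(e^{3\varphi}a,\,z,\,e^{\varphi}U)$, $\varphi\in\mathbb R$, on $\{a\ne0\}$. It preserves $(\Lambda,z)$ and strictly increases $s$. By the claim, each orbit meets $\mathcal Z_j$ at most once. By Fubini's theorem, almost every flow translate of $\mathcal Z_j$ is null. The flow maps are diffeomorphisms, so $\mathcal Z_j$ itself is null.

The gradient descent map is polynomial, and its Jacobian at $W=0$ is invertible. It is therefore a local diffeomorphism outside a null set, so preimages of null sets are null. Every exceptional $W_0$ has $W_{t_j}\in\mathcal Z_j$ for some $j$. The exceptional set is thus contained in a countable union of null sets. ∎
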